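# Diffusion Flows as Optimal Transport in High Dimension: a Finite-Sample Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow of a diffusion model maps Gaussian noise to data. This map was conjectured to be the optimal transport map. The conjecture is false in general, which leaves open how far from optimal the flow typically is. We answer this question for the exact flow of $n$ random training points in $\mathbb R^d$. For points uniform on a sphere, the flow sends a noise vector to its nearest training point with probability $1-O(d^{-1/2})$, uniformly in $n$. When $\log n=O(d)$, it also coincides with the optimal transport map with probability tending to one. The latter conclusion extends to all sufficiently incoherent deterministic datasets. For Gaussian data with arbitrary covariance, we compute the cost saved by each map over the independent coupling, with a relative error that vanishes as $n\to\infty$, uniformly in the dimension and the covariance. The flow is asymptotically optimal for isotropic data, and strictly suboptimal for anisotropic data at exponential sample sizes. For the worst covariance, it achieves a fraction of the optimal saving that lies between $0.952$ and $0.958$.

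## 1 Introduction

Deterministic samplers for diffusion and flow matching models integrate an ordinary differential equation from noise to data (Song et al., 2021; Lipman et al., 2023). The resulting map decides which seed produces which sample. Khrulkov et al. (2023) conjectured, with strong numerical support, that it is the optimal transport map for the quadratic cost. Lavenant and Santambrogio (2022) disproved the conjecture and left open the problem of quantifying the defect of optimality.

We study this problem for the flow that exactly minimizes the training objective on $n$ data points. Its velocity is a softmax average of the data, and almost every trajectory ends at a training point. We ask which point is selected, and how this choice compares with optimal transport. Since the softmax passes abruptly from averaging many points to selecting one, Lipschitz estimates are of little use. We rely instead on the fact that the law of the trajectory is known exactly at each time.

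**Contributions.**

- **An exact speed formula.** For any dataset, we express the Fisher–Rao speed of the softmax weights along the flow through the denoising error. This bounds the probability that the flow changes its choice after a given time.
- **The conjecture holds for most seeds in high dimension.** For spherical data and every $n$,
$$\mathbb P\big(T_{\rm flow}(Z)\ne T_{\rm NN}(Z)\big)\le C/\sqrt d ,$$
where $T_{\rm NN}$ is the nearest-neighbor map. No better rate holds uniformly in $n$. We deduce that the flow agrees with optimal transport up to exponential sample sizes, and we prove a deterministic counterpart for incoherent data.
- **The exact defect for Gaussian data.** We obtain matching upper and lower bounds for both maps, for every covariance. The flow can be suboptimal here even though its infinite-sample version is optimal, but it asymptotically loses less than $5\%$ of the possible saving.

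**Related works.** The flow map goes back to Kim and Milman (2012). It is optimal for Gaussian targets (Khrulkov et al., 2023), and counterexamples in other settings are due to Tanana (2021) and Lavenant and Santambrogio (2022). See Biroli and Mézard (2026) for a recent discussion of the connection.

For empirical targets, Baptista et al. (2025) describe the final convergence to a training point through Voronoi cells. Biroli et al. (2024) locate the time of collapse onto the data by entropy and random-energy arguments, and our time $s_*$ in Section 5 is their collapse time. Bertrand et al. (2025) observe that the softmax concentrates early in high dimension. To our knowledge, earlier work neither identifies the selected point from the initial seed nor determines the optimality gap for these data models.

Softmax averaging of a Gaussian measure is linear (Castin et al., 2025). Boursier and Boyer (2025) use this fact to compare finite-sample softmax dynamics with a linear limit. Section 5 uses such a comparison. As it must hold up to the collapse time, we replace concentration bounds by classical random coding estimates (Gallager, 1965; Hayashi, 2006). The optimal value there is an information-constrained transport problem (Saldi et al., 2015).

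Finally, flows that cut a sphere into cells of equal mass appear in gravitational allocation (Holden et al., 2018). Random Voronoi cells are known to have nearly equal masses in high dimension (Devroye et al., 2017), and we prove the finite-sample version that we need.

**Outline.** Section 2 introduces the flow, and Section 3 computes the speed of its weights. Section 4 proves pointwise agreement with optimal transport. Section 5 treats anisotropic Gaussian data. Complete proofs are in the appendix.

## 2 Measure-based view of the flow

Let $\gamma=\mathcal N(0,\mathrm I_d)$, with density $\varphi$, and let $Z\sim\gamma$. The letters $C,c$ denote positive absolute constants. For a data distribution $\mu$ and $s\ge0$, define
$$m_s[\mu](y)=\frac{\int x\,e^{s\langle y,x\rangle-s^2\|x\|^2/2}\,\mathrm d\mu(x)}{\int e^{s\langle y,x\rangle-s^2\|x\|^2/2}\,\mathrm d\mu(x)} .$$
This is $\mathbb E[X\mid sX+Z=y]$ for $X\sim\mu$ independent of $Z$. The probability flow is
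$$\dot y_s=m_s[\mu](y_s),\qquad y_0=z. \tag{1}$$
The usual samplers are reparametrizations of (1). For instance, $y_s/(1+s)$ is the flow matching trajectory at time $s/(1+s)$, and $y_s/\sqrt{1+s^2}$ is the variance-preserving trajectory.

**Finite training set.** Let $\hat\mu_n=\frac1n\sum_i\delta_{x_i}$, with $n\ge2$ distinct points. Then $m_s[\hat\mu_n](y)=\sum_i w_i(s,y)x_i$, where
$$w_i(s,y)=\frac{\varphi(y-sx_i)}{n\,p_s(y)},\qquad p_s(y)=\frac1n\sum_i\varphi(y-sx_i).$$
This field is smooth, bounded, and Lipschitz in $y$ on bounded time intervals. Since $\partial_sp_s+\operatorname{div}(p_sm_s)=0$, the trajectory started from $Z$ has density $p_s$ at time $s$. We compare three maps:

- the flow map $T_{\rm flow}(z)=\lim_{s\to\infty}y_s/s$;
- the quadratic optimal transport map $T_{\rm OT}$ from $\gamma$ to $\hat\mu_n$;
- the map $T_{\rm NN}(z)=\arg\max_{x_i}\langle z,x_i\rangle$, which returns the nearest neighbor when the data have equal norms.

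A map $T$ pushing $\gamma$ to $\hat\mu_n$ has cost $d+\frac1n\sum_i\|x_i\|^2-2\,\mathcal C(T)$, where
$$\mathcal C(T)=\int\langle z,T(z)\rangle\,\mathrm d\gamma(z).$$
We call $\mathcal C(T)$ the *gain*. It is half the cost saved over the independent coupling, and $T_{\rm OT}$ maximizes it. Ratios of gains do not depend on the scale of the data. Ratios of costs can be uninformative: for standard Gaussian data with $\log n=o(d)$, every coupling has cost $(2+o(1))d$.

**Infinite training set.** For a Gaussian measure, the softmax average is linear.

**Lemma 2.1.** *If $\mu=\mathcal N(0,\Sigma)$, then $m_s[\mu](y)=s\Sigma(\mathrm I_d+s^2\Sigma)^{-1}y$. The solution of (1) is $y_s=B_sz$, with $B_s=(\mathrm I_d+s^2\Sigma)^{1/2}$.*

The first claim is the formula for a Gaussian conditional mean, and the second follows by differentiation.

## 3 Speed of the softmax weights

Fix a dataset, and write $w(s)=w(s,y_s)$ along the trajectory started from $Z$. For $X\sim\hat\mu_n$, let
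$$M(s)=\mathbb E\big\|X-m_s[\hat\mu_n](sX+Z)\big\|^2,$$
and let $H(s)$ be the conditional entropy of $X$ given $sX+Z$.

**Proposition 3.1** (Speed formula). *For every dataset and every $s>0$,*
$$\mathbb E\sum_i\frac{\dot w_i(s)^2}{w_i(s)}=M(s)-\frac s2M'(s)=:v(s)^2 .$$
*The map $T_{\rm flow}$ exists almost everywhere and pushes $\gamma$ to $\hat\mu_n$. If $X_s$ is a training point drawn with probabilities $w(s)$, then*
$$\mathbb P\big(T_{\rm flow}(Z)\neq X_s\big)\le\frac12\int_s^\infty v(r)\,\mathrm dr. \tag{2}$$
*Moreover, for $0\le s'<s<s''$,*
$$\Big(\int_s^{s''}v(r)\,\mathrm dr\Big)^2\le\log\frac{s''}{s}\,\Big(2+\frac{s^2}{s^2-s'^2}\Big)H(s'). \tag{3}$$

**Sketch of proof.** The derivative of $\log w_i$ along the flow is the Gaussian divergence of the denoising residual, whose second moment is explicit. The weights therefore travel a finite distance, and they end at a vertex of the simplex. ∎

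A small $H(s)$ means that a noisy sample identifies its training point. By (2) and (3), fast decay of $H$ also forces the deterministic trajectory to end at the identified point.

## 4 Pointwise agreement with optimal transport

We begin with a result that needs no distributional assumption.

**Theorem 4.1** (Incoherent data). *Assume that, after a common rescaling, $|\langle x_i,x_j\rangle-\mathbf 1_{i=j}|\le\eta$ for all $i,j$, where $0<\eta\le1/20$. Then $T_{\rm flow}=T_{\rm NN}=T_{\rm OT}$ outside a set of $\gamma$-measure at most $C\eta\log(n/\eta)$.*

**Sketch of proof.** For orthonormal data, the flow preserves the order of the softmax scores. In general, a lead shrinks at rate at most $3\eta$. The choice is settled by time $O(\sqrt{\log(n/\eta)})$, so only seeds with a near tie are affected. The same bound passes to $T_{\rm OT}$ because its gain is larger. ∎

For independent standardized sub-Gaussian coordinates, Bernstein's inequality gives $\eta=O(\sqrt{\log(nd)/d})$ with high probability when $\log n\le d$. The three maps thus agree for most seeds once $d\gg\log^3n$. Pairwise bounds cannot reach exponential sample sizes, where the data are no longer incoherent. The next theorem uses cancellations between training points.

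**Theorem 4.2** (Spherical data). *Let $x_1,\dots,x_n$ be independent and uniform on a centered sphere of $\mathbb R^d$, $d\ge2$. Probabilities are over the data and $Z$.*

*(i) For every $n\geq2$,*
$$\mathbb P\big(T_{\rm flow}(Z)\ne T_{\rm NN}(Z)\big)\le C/\sqrt d .$$

*(ii) For every $\alpha\ge1$ there is a constant $C_\alpha$ such that, for all $n\le e^{\alpha d}$,*
$$\mathbb P\big(T_{\rm flow}(Z)\ne T_{\rm OT}(Z)\big)\le C_\alpha d^{-1/9}.$$

**Sketch of proof.** A trajectory that does not end at its initial nearest neighbor crosses a Voronoi face. The probability of a crossing is at most the total absolute flux through the faces. The flux $p_sm_s$ is a sum over training points, because the softmax denominator cancels. The two points defining a face contribute opposite normal fluxes, and all other contributions have independent signs. This gives (i). For (ii), we show that the Voronoi cells are so well balanced that optimal transport rarely departs from them. ∎

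**Remark 4.3** (Sharpness). The rate in (i) is attained at $n=3$. For unit vectors, set $g_{ij}=\langle x_i,x_j\rangle$. The Voronoi cell of $x_1$ has mass $(\pi-\theta)/(2\pi)$, where $\theta$ is the angle of the triangle at $x_1$, and
$$2\cos\theta=1+g_{23}-\tfrac12(g_{12}+g_{13})+O\big(\max_{i\ne j}g_{ij}^2\big).$$
By the central limit theorem, this mass deviates from $1/3$ by order $d^{-1/2}$. Each cell of the flow has mass exactly $1/3$.

## 5 Anisotropic Gaussian data

Now let the $x_i$ be independent with law $\mathcal N(0,\Sigma)$, where $\Sigma$ has positive eigenvalues $\sigma_1^2,\dots,\sigma_d^2$. Put $N=\log n$, and define $s_*$ by
$$I(s_*)=N,\qquad I(s)=\frac12\sum_j\log(1+s^2\sigma_j^2).$$
The two gains are described by
$$\mathsf F=\sum_j\frac{s_*\sigma_j^2}{\sqrt{1+s_*^2\sigma_j^2}},\qquad
\mathsf G=\max_{\rho\in[0,1)^d}\Big\{\sum_j\sigma_j\rho_j:\ -\frac12\sum_j\log(1-\rho_j^2)\le N\Big\}.$$

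**Theorem 5.1.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$, all $d$ and all $\Sigma$,*
$$\mathbb E\Big|\frac{\mathcal C(T_{\rm flow})}{\mathsf F}-1\Big|+\mathbb E\Big|\frac{\mathcal C(T_{\rm OT})}{\mathsf G}-1\Big|\le C\sqrt{\frac{\log\log n}{\log n}} .$$

**Sketch of proof.** Until shortly before $s_*$, the empirical flow follows the linear flow of Lemma 2.1. Shortly after $s_*$, Proposition 3.1 shows that its destination is a posterior sample. The window between these times contributes little to the gain. For optimal transport, choosing among $n$ points reveals at most $N$ nats about the seed, and a Gaussian channel nearly attains the resulting bound. ∎

Both maps thus spend the same information budget, but they distribute it differently across eigendirections. To compare them, regard $\mathsf F$ and $\mathsf G$ as functions of $\Sigma$ and of a real number $N>0$.

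**Proposition 5.2.** *Let $r_\Sigma=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. Then*
$$1\le\frac{\mathsf G}{\mathsf F}\le\min\Big\{\frac{21}{20},\ \cosh\frac{N}{2r_\Sigma},\ 1+\frac d{4N}\Big\},$$
*and $\mathsf F=\mathsf G$ if and only if $\Sigma$ is a multiple of the identity. The constant $\vartheta=\inf_{d,\Sigma,N}\mathsf F/\mathsf G$ satisfies $20/21\le\vartheta<0.958$.*

**Corollary 5.3.** *Let $R_n=\mathbb E\,\mathcal C(T_{\rm flow})/\mathbb E\,\mathcal C(T_{\rm OT})$ and let $n\to\infty$, with $d$ and $\Sigma$ allowed to vary.*

1. *$R_n\to1$ if $\Sigma$ is isotropic, if $\log n=o(r_\Sigma)$, or if $d=o(\log n)$.*
2. *If $\Sigma$ consists of diagonal copies of a fixed non-isotropic matrix and $(\log n)/d\to\alpha\in(0,\infty)$, then $R_n$ converges to a limit strictly below $1$.*
3. *$\inf_{d,\Sigma}R_n\to\vartheta$.*

The population map $z\mapsto\Sigma^{1/2}z$ is optimal. The gap in the second case is therefore caused entirely by the finite training set.

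## 6 Conclusion

For incoherent data, and for spherical data up to exponential sample sizes, the exact diffusion flow agrees with optimal transport on most seeds. Its output can then be found by one inner-product search. For Gaussian data, we determined the asymptotic defect for every covariance. These results concern the exact empirical score and do not cover trained networks. We also leave open whether Theorem 4.2(ii) holds with no restriction on $n$.

# Appendix

## A Proof of Proposition 3.1

We use two identities for the Gaussian channel $Y=sX+Z$, valid for bounded or Gaussian $X$ (Guo et al., 2005; Payaró and Palomar, 2009). With $M$ the minimum mean-square error,
$$\frac{\mathrm d}{\mathrm ds}I(X;Y)=sM(s),\qquad M'(s)=-2s\,\mathbb E\operatorname{tr}\big(\operatorname{Cov}(X\mid Y)^2\big). \tag{4}$$

**The speed.** Write $m=m_s[\hat\mu_n]$. The continuity equation gives $\frac{\mathrm d}{\mathrm ds}\log p_s(y_s)=-\operatorname{div}m(y_s)$. Hence
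$$\frac{\mathrm d}{\mathrm ds}\log w_i(s)=\langle y_s-sx_i,\,x_i-m(y_s)\rangle+\operatorname{div}m(y_s).$$
Set $f_i(z)=x_i-m(sx_i+z)$. Since $w_i(s,y)p_s(y)=\varphi(y-sx_i)/n$, Gaussian integration by parts yields
$$\mathbb E\sum_i\frac{\dot w_i^2}{w_i}=\frac1n\sum_i\mathbb E\big(\langle Z,f_i(Z)\rangle-\operatorname{div}f_i(Z)\big)^2=\frac1n\sum_i\mathbb E\Big[\|f_i\|^2+\operatorname{tr}\big((\nabla f_i)^2\big)\Big].$$
As $\nabla m(y)=s\operatorname{Cov}(X\mid Y=y)$, the right side equals $v(s)^2$ by (4).

**The limit.** Let $\delta$ and $\Delta$ be the smallest and largest distances between data points. Nearest-point decoding fails with probability at most $ne^{-s^2\delta^2/8}$. Thus $H(s)\to0$ by Fano's inequality, and $M(s)\le n\Delta^2e^{-s^2\delta^2/8}$. Also $v^2\le(1+s^2\Delta^2)M$, so $v$ is integrable.

By Cauchy–Schwarz, $\mathbb E\|\dot w(s)\|_1\le v(s)$. Hence $w(s)$ converges almost surely. Its expected entropy is $H(s)$, so the limit is a vertex of the simplex. Therefore $\dot y_s$, and then $y_s/s$, converge to the corresponding training point. Each point has probability $\lim_s\mathbb Ew_i(s)=1/n$. Moreover,
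$$\mathbb P(T_{\rm flow}(Z)\ne X_s)=\tfrac12\,\mathbb E\|w(s)-w(\infty)\|_1,$$
which proves (2).

**The entropy bound.** By (4), $H(s)=\int_s^\infty rM(r)\,\mathrm dr$. Integration by parts gives
$$\int_s^\infty rv(r)^2\,\mathrm dr=2H(s)+\tfrac12s^2M(s).$$
Since $M$ is nonincreasing, $H(s')\ge\frac12(s^2-s'^2)M(s)$. Now (3) follows by Cauchy–Schwarz. ∎

## B Proofs of Section 4

### B.1 Near ties

For a coupling $(Z,X)$ of $\gamma$ and $\hat\mu_n$, define its *regret* as $\max_i\langle Z,x_i\rangle-\langle Z,X\rangle$. Optimal transport minimizes the expected regret. Let $\Gamma$ be the difference between the two largest values of $\langle Z,x_i\rangle$. We repeatedly use the Gaussian maximal inequality
$$\big\|\max_i|\langle Z,x_i\rangle|\big\|_{L^2}\le C\sqrt{\log n}\,\max_i\|x_i\|. \tag{5}$$

**Lemma B.1.** *Assume $\|x_i\|\le2$ and $\|x_i-x_j\|\ge\delta$ for $i\ne j$. For all $t>0$, $\mathbb P(\Gamma\le t)\le Ct\delta^{-2}\sqrt{\log n}$. Consequently, a coupling with expected regret $\mathcal R$ satisfies*
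$$\mathbb P\big(X\ne T_{\rm NN}(Z)\big)\le Ct\delta^{-2}\sqrt{\log n}+\mathcal R/t. \tag{6}$$

*Proof.* Let $\pi_i\propto\exp(\langle Z,x_i\rangle/t)$ be probability weights. Gaussian integration by parts gives
$$\mathbb E\max_i\langle Z,x_i\rangle\ge\mathbb E\Big\langle Z,\sum_i\pi_ix_i\Big\rangle=\frac1{2t}\mathbb E\sum_{i,j}\pi_i\pi_j\|x_i-x_j\|^2\ge\frac{\delta^2}{2t}\,\mathbb E\big[1-\max_i\pi_i\big].$$
On $\{\Gamma\le t\}$, the last bracket is at least $1/(1+e)$. With (5), this proves the first claim. If $X\neq T_{\rm NN}(Z)$, the regret is at least $\Gamma$, so Markov's inequality gives (6). ∎

### B.2 Proof of Theorem 4.1

Rescaling the data only rescales time and does not change which indices the three maps select. Set $b_i(s)=\langle y_s,x_i\rangle-s\|x_i\|^2/2$, so that $w_i\propto e^{sb_i}$. Incoherence gives $|\dot b_i-w_i+\frac12|\le3\eta/2$. Hence
$$\dot b_i-\dot b_j\ge w_i-w_j-3\eta. \tag{7}$$

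**The choice is settled.** Let $S=12\sqrt{\log(n/\eta)}$. Let $E$ be the event that some index $J$ satisfies $b_J(S)-b_j(S)\ge S/2$ for all $j\ne J$. The law of $y_S$ is the uniform mixture of the laws of $Sx_i+Z$. In component $i$,
$$b_i-b_j=\tfrac S2\|x_i-x_j\|^2+\langle Z,x_i-x_j\rangle,\qquad 1.8\le\|x_i-x_j\|^2\le2.2 .$$
Thus $\mathbb P(E^c)\le n\exp(-(0.4S)^2/4.4)\le\eta^4$.

Whenever $s\ge S$ and all the leads of $J$ are at least $S/2$, we have $1-w_J\le ne^{-S^2/2}\le1/4$. By (7), all these leads are then increasing. So $T_{\rm flow}(Z)=x_J$ on $E$.

**The regret.** While $b_i\ge b_j$, the right side of (7) is at least $-3\eta$. An initial lead larger than $t:=3\eta S$ is therefore still positive at time $S$. On $E$, the regret of the flow is thus at most $t$, and it vanishes unless $\Gamma\le t$. By Lemma B.1 and (5), its expectation is at most
$$t\,\mathbb P(\Gamma\le t)+C\sqrt{\log n}\;\mathbb P(E^c)^{1/2}\le Ct^2\sqrt{\log n}.$$
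The same bound holds for $T_{\rm OT}$. Applying (6) to both maps concludes the proof. ∎

### B.3 Estimates on spherical caps

In the rest of this appendix section, the radius is $1$ and $D=d-1\ge36$. Smaller dimensions are covered by enlarging the constants. A coordinate of a uniform unit vector has density
$$f(t)=\kappa_d(1-t^2)^{(d-3)/2},\qquad c\sqrt D\le\kappa_d\le\sqrt D.$$
Define
$$q(t)=\int_t^1f,\quad A(t)=(1-t^2)^{D/2},\quad a(t)=\frac{A(t)}{\sqrt{1-t^2}},\quad K(t)=\frac{1-q(t)}{A(t)} .$$
For $0<t<1$,
$$\frac{\kappa_dA(t)}{Dt+\sqrt D}\le q(t)\le\frac{\kappa_dA(t)}{Dt}. \tag{8}$$
The upper bound follows from $q(t)\le t^{-1}\int_t^1xf(x)\,\mathrm dx$. For the lower bound, both sides vanish at $1$, and minus the derivative of the left side is
$$f(t)\Big[\frac{Dt}{Dt+\sqrt D}+\frac{D(1-t^2)}{(Dt+\sqrt D)^2}\Big]\le f(t).$$

Next, let $\varphi_{r,s}(t)=(2\pi)^{-d/2}e^{-(r^2+s^2)/2+rst}$. Then
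$$|\mathbb S^{d-2}|\int_0^\infty\!\!\int_0^\infty r^{d-2}\varphi_{r,s}(t)\,\mathrm dr\,\mathrm ds=K(t). \tag{9}$$
Indeed, substitute $(r\sqrt{1-t^2},\,rt-s)$ for $(r,s)$. This produces the factor $1/A(t)$ times the Gaussian mass, in cylindrical coordinates, of the cone $\{z:z_1<t\|z\|\}$.

In particular, $K$ is increasing. We write $\mathrm dK$ for its Stieltjes measure on $[-1,1)$, including an atom $K(-1^+)$ at $-1$.

**Lemma B.2.** *For $-1<h<1$, with $t_+=\max(t,0)$,*
$$\int_{[-1,h]}\sqrt{q(t)(1-t_+^2)}\,\mathrm dK(t)\le C\,\frac{\sqrt{q(h)}}{a(h)} .$$

*Proof.* Put $Q=\sqrt q/a$, $t_0=3/\sqrt D$ and $\Lambda(t)=(Dt+\sqrt D)/(1-t^2)$. For $t>0$, (8) gives $f/q\le\Lambda$, and differentiation gives $\sqrt{1-t^2}\,K'\le\Lambda/a$. For $t\ge t_0$,
$$(\log Q)'\ge\frac{(D-1)t}{1-t^2}-\frac\Lambda2\ge\frac\Lambda8 .$$
If $h\geq t_0$, the integral over $[t_0,h]$ is therefore at most $\int_{t_0}^hQ\Lambda\le8Q(h)$.

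The integral over $[-1,t_0]$ is at most $K(t_0)\le1/A(t_0)\le C$. It remains to note that $Q(h)\ge\sqrt{q(t_0)}\ge c$ for every $h$. This uses $a\le1$, the monotonicity of $Q$ beyond $t_0$, and (8). ∎

### B.4 Proof of Theorem 4.2(i)

**Crossings and flux.** Let $\nu_{ij}=(x_i-x_j)/\|x_i-x_j\|$ and
$$F_{ij}=\{y\in\nu_{ij}^\perp:\ \langle y,x_k\rangle\le\langle y,x_i\rangle\text{ for all }k\}.$$
Each training point lies in the interior of its own Voronoi cone. Up to a null set of seeds, $T_{\rm flow}\ne T_{\rm NN}$ therefore implies that $y_s\in F_{ij}$ for some $s>0$ and $i<j$.

Let $\Psi_s$ be the inverse of the diffeomorphism $z\mapsto y_s$. Then $\partial_s\Psi_s=-(\nabla\Psi_s)m_s$. The map $(s,y)\mapsto\Psi_s(y)$ on $(0,\infty)\times\nu_{ij}^\perp$ thus has Jacobian $|\det\nabla\Psi_s|\,|\langle m_s,\nu_{ij}\rangle|$. Since $\varphi(\Psi_s)|\det\nabla\Psi_s|=p_s$, the area formula and exchangeability give
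$$P:=\mathbb P(T_{\rm flow}\ne T_{\rm NN})\le\binom n2\,\mathbb E\int_0^\infty\!\!\int_{F_{12}}\frac1n\Big|\sum_k\varphi(y-sx_k)\langle x_k,\nu_{12}\rangle\Big|\,\mathrm dy\,\mathrm ds .$$
The terms $k=1,2$ cancel on $\nu_{12}^\perp$. We may therefore assume $n\ge3$ and sum over $k\ge3$.

**Integration in radius and time.** Write $y=r\omega$, with $\omega$ uniform on the unit sphere of $\nu_{12}^\perp$. Set
$$h=\langle\omega,x_1\rangle,\qquad h_k=\langle\omega,x_k\rangle,\qquad \xi_k=\langle x_k,\nu_{12}\rangle.$$
Membership in $F_{12}$ is the event $E=\{h_k\le h\text{ for all }k\ge3\}$. On this event,
$$\Big|\sum_{k\ge3}\varphi_{r,s}(h_k)\xi_k\Big|\le\int_{[-1,h]}\Big|\sum_{k\ge3:\,h_k\ge t}\xi_k\Big|\,\mathrm d\varphi_{r,s}(t),$$
where the positive measure $\mathrm d\varphi_{r,s}$ includes the atom $\varphi_{r,s}(-1)$ at $-1$. By (9),
$$P\le\frac n2\,\mathbb E\Big[\mathbf 1_E\int_{[-1,h]}\Big|\sum_{k\ge3:\,h_k\ge t}\xi_k\Big|\,\mathrm dK(t)\Big].$$

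**Cancellation.** Condition on $x_1,x_2,\omega$. Given also the $h_k$, the variables $\xi_k$ are independent and symmetric, with variances $(1-h_k^2)/D$. The event $E$ has probability $(1-q(h))^{n-2}$, and
$$\mathbb E\Big[\mathbf 1_E\Big(\sum_{k\ge3:\,h_k\ge t}\xi_k\Big)^2\Big]\le\frac nD\,(1-q(h))^{n-3}\,q(t)(1-t_+^2).$$
Cauchy–Schwarz and Lemma B.2 yield
$$P\le\frac{Cn^{3/2}}{\sqrt D}\,\mathbb E\Big[(1-q(h))^{n-5/2}\,\frac{\sqrt{q(h)}}{a(h)}\Big]. \tag{10}$$

**The law of $h$.** The projection of $x_1$ on $\nu_{12}^\perp$ has squared norm $(1+\langle x_1,x_2\rangle)/2\sim\mathrm{Beta}(\frac D2,\frac D2)$. Thus $h^2$ is the product of this variable and an independent $\mathrm{Beta}(\frac12,\frac{D-1}2)$ variable. By the product rule for beta laws, $h^2\sim\mathrm{Beta}(\frac12,D-\frac12)$. As $h$ is symmetric, its density is
$$\kappa_{2d-2}(1-h^2)^{d-5/2}\le Cf(h)a(h).$$
Substituting $u=q(h)$ in (10) gives
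$$P\le\frac{Cn^{3/2}}{\sqrt D}\int_0^1\sqrt u\,(1-u)^{n-5/2}\,\mathrm du\le\frac C{\sqrt d}. \qquad\blacksquare$$

### B.5 Proof of Theorem 4.2(ii)

Let $V_i$ be the Voronoi cone of $x_i$, and let $\zeta=\frac12\mathbb E\sum_i|\gamma(V_i)-1/n|$. The cells of the flow have mass $1/n$, so part (i) gives $\zeta\le C/\sqrt d$.

**Lemma B.3.** *If $n\le e^{\alpha d}$, then $\zeta\le C_\alpha n^{-c_\alpha}$ for some $c_\alpha>0$.*

*Proof.* We may assume that $n$ is large. Define $h>0$ by $q(h)=(\log n)/n$, and set
$$W=n\,\gamma\big(\{z\in V_1:\langle z,x_1\rangle\ge h\|z\|\}\big).$$
For independent uniform unit vectors $\omega,\omega'$, the variables $U=q(\langle\omega,x_1\rangle)$ and $U'=q(\langle\omega',x_1\rangle)$ are independent and uniform on $[0,1]$. Hence $\mathbb EW=1-(1-q(h))^n\ge1-1/n$.

Let $O$ be the spherical measure of the points that are closer than $x_1$ to both $\omega$ and $\omega'$. Then
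$$\mathbb EW^2=n^2\,\mathbb E\big[(1-U-U'+O)^{n-1};\ U,U'\le q(h)\big].$$
The integrand is at most $(1-U-U')^{n-1}+nO$, and the first term contributes at most $1$. Therefore
$$\operatorname{Var}W\le2/n+n^3\,\mathbb EO_h^2,$$
where $O_h$ is the measure of $\{x:\langle x,\omega\rangle\ge h,\ \langle x,\omega'\rangle\ge h\}$. Here we used that $O\le O_h$ on the event $\{U,U'\le q(h)\}$, which has probability $O_h$ given $\omega,\omega'$.

By the upper bound in (8), $q/A$ is nonincreasing on $[0,1)$. Thus $A(h)\ge q(h)\ge1/n$, and $1-h^2\ge e^{-4\alpha}$. We can therefore choose $\beta\in(0,1)$, depending only on $\alpha$, so that $h'=(1+\beta)h$ satisfies $(1+\beta)^2(1+h')\le2$.

The event $\langle\omega,\omega'\rangle\ge h'$ has probability $q(h')$, and on it we use $O_h\le q(h)$. Off this event, projecting on $\omega+\omega'$ gives
$$O_h\le q\big(h\sqrt{2/(1+h')}\big)\le q(h').$$
Since $\mathbb EO_h=q(h)^2$, we obtain $\mathbb EO_h^2\le2q(h)^2q(h')$.

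Convexity of $-\log A$ gives $A(h')\le A(h)^{1+\beta}$, so $q(h')\le q(h)A(h)^\beta$. The lower bound in (8) and $A(h)\le e^{-Dh^2/2}$ give $A(h)^2\le Cq(h)$. Altogether,
$$\operatorname{Var}W\le\frac2n+C(\log n)^3\Big(\frac{\log n}n\Big)^{\beta/2}.$$
Finally, $n\gamma(V_1)\ge W$ has mean $1$, so $2\zeta\le\sqrt{\operatorname{Var}W}+2/n$. ∎

Put $\bar\zeta=C_\alpha\min(d^{-1/2},n^{-c_\alpha})\ge\zeta$. For each dataset, couple $T_{\rm NN}(Z)$ maximally with a uniform training point. By (5), the regret of this coupling, averaged over the data, is at most $C\sqrt{\bar\zeta\log n}$. The same holds for $T_{\rm OT}$.

Let $\delta=e^{-5\alpha}$. Since $q\le A$ on $[0,1]$, some pair of points is closer than $\delta$ with probability at most $n^2\delta^{D}\le e^{-d}$. Applying (6) with $t=\bar\zeta^{1/4}$ gives
$$\mathbb P(T_{\rm OT}\ne T_{\rm NN})\le e^{-d}+C_\alpha\bar\zeta^{1/4}\sqrt{\log n}\le C_\alpha d^{-1/9},$$
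because $\bar\zeta^{1/4}\le C_\alpha d^{-1/9}n^{-c_\alpha/36}$. Together with part (i), this proves the claim. ∎

## C Proofs of Section 5

Assume without loss of generality that $\Sigma$ is diagonal. Write $\tau=\sqrt{\operatorname{tr}\Sigma}$, and let $\mathcal X$ denote the dataset. Expectations include $\mathcal X$ unless stated otherwise.

### C.1 Random coding estimates

Fix $\rho\in[0,1)^d$. Draw an index $J$ uniformly, set $X=x_J$, and let
$$U_j=\rho_jX_j/\sigma_j+\sqrt{1-\rho_j^2}\,Z'_j,$$
with $Z'\sim\gamma$ independent. Unconditionally, $U\sim\gamma$. Define
$$I_\rho=-\tfrac12\sum_j\log(1-\rho_j^2),\qquad G_\rho=\sum_j\sigma_j\rho_j,\qquad\mathcal K_\rho=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U\mid\mathcal X)\,\|\,\gamma\big),$$
and let $\mathcal H_\rho$ be the conditional entropy of $J$ given $(U,\mathcal X)$.

**Lemma C.1.** *We have $\mathcal K_\rho=I_\rho-N+\mathcal H_\rho$. For $0<\varepsilon\le1$,*
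$$\mathcal K_\rho\le\varepsilon^{-1}e^{\varepsilon(1+\varepsilon)I_\rho-\varepsilon N},\qquad\mathcal H_\rho\le\varepsilon^{-1}e^{\varepsilon N-\varepsilon(1-\varepsilon)I_\rho}. \tag{11}$$
*Moreover,*
$$\big\|\max_i|\langle U,x_i\rangle|\big\|_{L^2}\le G_\rho+C\tau\sqrt N,\qquad\mathbb E\big|\mathbb E[\langle U,X\rangle\mid\mathcal X]-G_\rho\big|\le G_\rho\sqrt{2/n}. \tag{12}$$

*Proof.* Let $L_i$ be the density of the channel output given the input $x_i$, evaluated at $U$ and divided by $\varphi(U)$. Then $\mathbb E\log L_J=I_\rho$, and
$$\mathcal K_\rho=\mathbb E\log\Big(\frac1n\sum_iL_i\Big),\qquad\mathcal H_\rho=\mathbb E\log\Big(\sum_i\frac{L_i}{L_J}\Big).$$
This gives the identity. Given $(J,X,U)$, each $L_i$ with $i\ne J$ has mean $1$. By Jensen's inequality,
$$\mathcal K_\rho\le\mathbb E\log(1+L_J/n),\qquad\mathcal H_\rho\le\mathbb E\log(1+n/L_J).$$
Diagonalizing each pair $(X_j/\sigma_j,U_j)$ shows that $\log L_J-I_\rho$ has the law of $\frac12\sum_j\rho_j(g_j^2-g_j'^2)$, with independent standard Gaussians $g_j,g_j'$. Hence
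$$\mathbb EL_J^{\pm\varepsilon}=e^{\pm\varepsilon I_\rho}\prod_j(1-\varepsilon^2\rho_j^2)^{-1/2}\le e^{\pm\varepsilon I_\rho+\varepsilon^2I_\rho}.$$
The inequality $\log(1+u)\le u^\varepsilon/\varepsilon$ now gives (11).

The variable $\langle U,X\rangle$ has mean $G_\rho$ and variance at most $2\tau^2$. Given $(J,U)$, the other inner products are centered Gaussians with variance $\langle U,\Sigma U\rangle$, whose mean is $\tau^2$. This proves the first part of (12).

Finally, $\mathbb E[\langle U,X\rangle\mid\mathcal X]$ is an average of $n$ independent copies of $\sum_j\sigma_j\rho_jg_j^2$, which has mean $G_\rho$ and variance at most $2G_\rho^2$. ∎

### C.2 Proof of Theorem 5.1

Let $\varepsilon=4\sqrt{(\log N)/N}$, and take $n_0$ large enough that $N\geq3$ and $\varepsilon\le1/8$. Note that $e^{-\varepsilon^2N}=N^{-16}$ and $\varepsilon^{-1}\le\sqrt N$.

**Preliminaries.** Set $\rho_j(s)=s\sigma_j/\sqrt{1+s^2\sigma_j^2}$ and
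$$F(s)=G_{\rho(s)},\qquad\bar M(s)=\sum_j\frac{\sigma_j^2}{1+s^2\sigma_j^2}.$$
Then $\mathsf F=F(s_*)\le\mathsf G$ and $I(s)=I_{\rho(s)}$. Direct computation gives
$$I'=s\bar M,\qquad0\le F'\le\bar M,\qquad sF\ge2I,\qquad sI'\ge1-e^{-2I}. \tag{13}$$
The third relation uses $\log u\le(u-1)/\sqrt u$ for $u\ge1$. The fourth uses $\sum_j\rho_j^2\ge1-\prod_j(1-\rho_j^2)$.

Also, $I(s)/s^2$ is nonincreasing and at most $\tau^2/2$. Thus $s_*\tau\ge1$, and
$$\mathsf F\ge s_*\tau^2/\sqrt{1+s_*^2\tau^2}\ge\tau/\sqrt2.$$
Define times $s_-$ and $s_k$, for $k\ge0$, by
$$I(s_-)=(1-4\varepsilon)N,\qquad I(s_k)=(1+4\varepsilon)N+k .$$

**Comparison with the linear flow.** Write $T=T_{\rm flow}(Z)$ and $U_s=B_s^{-1}y_s$. The triple $(\mathcal X,U_s,X_s)$ has the law of $(\mathcal X,U,X)$ in Lemma C.1, with $\rho=\rho(s)$. By Lemma 2.1,
$$\dot U_s=B_s^{-1}e_s,\qquad e_s=m_s[\hat\mu_n](y_s)-m_s[\mathcal N(0,\Sigma)](y_s).$$
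The two terms of $e_s$ are the conditional means of $X_s$ given $(y_s,\mathcal X)$ and given $y_s$. Therefore $\mathbb E\|e_s\|^2=\bar M(s)-\mathbb EM(s)$. By (4) and Lemma C.1,
$$\int_0^sr\,\mathbb E\|e_r\|^2\,\mathrm dr=\mathcal K_{\rho(s)} .$$
Unconditionally $T\sim\mathcal N(0,\Sigma)$, so $\mathbb E\|B_s^{-1}T\|^2=\bar M(s)$. It follows that
$$\mathbb E\big|\langle Z,T\rangle-\langle U_{s_1},T\rangle\big|\le\int_0^{s_1}\sqrt{\bar M(r)\,\mathbb E\|e_r\|^2}\,\mathrm dr. \tag{14}$$

**Before the collapse.** The integrand in (14) is at most $\bar M\le\tau^2$. The interval $[0,1/(N\tau)]$ thus contributes at most $\tau/N$. By Cauchy–Schwarz, the interval $[1/(N\tau),s_-]$ contributes at most
$$\sqrt{\mathcal K_{\rho(s_-)}}\,\Big(\int_{1/(N\tau)}^{s_-}\frac{I'(r)}{r^2}\,\mathrm dr\Big)^{1/2}\le\tau N^{3/2}\sqrt{\mathcal K_{\rho(s_-)}}\le\frac\tau N,$$
since (11) gives $\mathcal K_{\rho(s_-)}\le\varepsilon^{-1}e^{-3\varepsilon^2N}$.

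**The critical window.** By (13),
$$\int_{s_-}^{s_1}\bar M\le\frac{I(s_1)-I(s_-)}{s_-}\le\frac{8\varepsilon N+1}{2I(s_-)}\,F(s_-)\le C\varepsilon\,\mathsf F .$$
This bounds both the remaining part of (14) and $|F(s_1)-\mathsf F|$.

**After the collapse.** For $k\ge1$, (13) gives $\log(s_{k+1}/s_k)\le2$. The monotonicity of $I(s)/s^2$ gives $s_k^2/(s_k^2-s_{k-1}^2)\le I(s_k)$. By (11), for $k\geq0$,
$$\mathbb EH(s_k)\le\varepsilon^{-1}e^{-2\varepsilon^2N-\varepsilon k/2}.$$
Apply (3) on each interval $[s_k,s_{k+1}]$ with $s'=s_{k-1}$, and average over the data with Jensen's inequality. Then (2) gives
$$\mathbb P(T\ne X_{s_1})\le C\sum_{k\ge1}\sqrt{\frac{N+k}{\varepsilon}}\;e^{-\varepsilon^2N-\varepsilon k/4}\le CN^{-14}.$$
By Cauchy–Schwarz and (12),
$$\mathbb E|\langle U_{s_1},T-X_{s_1}\rangle|\le CN^{-7}\big(F(s_1)+\tau\sqrt N\big)\le C\varepsilon\,\mathsf F .$$
By (12) again, $\mathbb E[\langle U_{s_1},X_{s_1}\rangle\mid\mathcal X]$ is within $F(s_1)\sqrt{2/n}$ of $F(s_1)$ in $L^1$. Since $\mathcal C(T_{\rm flow})=\mathbb E[\langle Z,T\rangle\mid\mathcal X]$, summing the errors gives
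$$\mathbb E|\mathcal C(T_{\rm flow})-\mathsf F|\le C\varepsilon\,\mathsf F.$$

**Upper bound for optimal transport.** Let $T'=T_{\rm OT}(Z)$, which has law $\mathcal N(0,\Sigma)$. Since $Z$ is independent of $\mathcal X$,
$$I(Z;T')\le I(Z;T'\mid\mathcal X)\le N.$$
Let $\rho_j$ be the correlation of $Z_j$ and $T'_j$. The coordinates of $Z$ are independent Gaussians, so
$$I(Z;T')\ge\sum_jI(Z_j;T_j')\ge-\tfrac12\sum_j\log(1-\rho_j^2).$$
Hence $\mathbb E\,\mathcal C(T_{\rm OT})=\sum_j\sigma_j\rho_j\le\mathsf G$.

**Lower bound for optimal transport.** Let $\rho$ be $1-4\varepsilon$ times a maximizer in the definition of $\mathsf G$. Then $G_\rho=(1-4\varepsilon)\mathsf G$, and $I_\rho\le(1-4\varepsilon)N$ by convexity.

Take $(X,U)$ as in Lemma C.1. Given $\mathcal X$, couple $U$ maximally with $Z\sim\gamma$. Then $Z$ is independent of $\mathcal X$, and $(Z,X)$ is conditionally a coupling of $\gamma$ and $\hat\mu_n$. Pinsker's inequality and (11) give $\mathbb P(Z\ne U)\le N^{-14}$. By (5) and (12),
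$$\mathbb E|\langle Z-U,X\rangle|\le CN^{-7}(\mathsf G+\tau\sqrt N)\le C\varepsilon\,\mathsf G.$$
As $\mathcal C(T_{\rm OT})\ge\mathbb E[\langle Z,X\rangle\mid\mathcal X]$, the second part of (12) yields $\mathbb E(\mathsf G-\mathcal C(T_{\rm OT}))_+\le C\varepsilon\,\mathsf G$. With the upper bound on the mean, this gives $\mathbb E|\mathcal C(T_{\rm OT})-\mathsf G|\le C\varepsilon\,\mathsf G$. ∎

### C.3 Proof of Proposition 5.2

Set $a_j=s_*\sigma_j$, $u_j=\sqrt{1+a_j^2}$ and $f_j=a_j^2/u_j=u_j-1/u_j$. Then $s_*\mathsf F=\sum_jf_j$ and $N=\sum_j\log u_j$.

**Equality case.** The vector $\rho_j=a_j/u_j$ is feasible for the convex program defining $\mathsf G$, and its value is $\mathsf F$. By the Lagrange condition, it is optimal exactly when $\sigma_j(1-\rho_j^2)/\rho_j=1/(s_*u_j)$ does not depend on $j$. This means that $\Sigma$ is isotropic.

**Two scalar bounds.** For feasible $\rho$, the numbers $v_j=u_j^2(1-\rho_j^2)$ satisfy $\sum_j\log v_j\ge0$. For any $\lambda>0$, we thus have
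$$\sum_ja_j\rho_j\le\sum_j\ell_j,\qquad\ell_j=a_j\rho_j+\tfrac\lambda2\log v_j.$$
Drop the index and put $t=\lambda u$. Using $\log v\le v-1=a^2-u^2\rho^2$ and maximizing over $\rho$ gives
$$\ell\le\tfrac12(t+1/t)\,f. \tag{15}$$
Using instead $a\rho\le\frac12(f+u\rho^2)=f+\frac{1-v}{2u}$ and maximizing over $v>0$ gives
$$\ell\le f+\tfrac\lambda2\,(\log t-1+1/t). \tag{16}$$

**The constant $21/20$.** Take $\lambda=3/4$, so that $t\geq3/4$. If $t\le4/3$, then (15) gives $\ell\le\frac{25}{24}f$. If $t\ge4/3$, then (16) gives $\frac{21}{20}f-\ell\ge\frac38\psi(t)$, where
$$\psi(t)=1+\frac{8t}{45}-\frac{11}{10t}-\log t,\qquad\psi'(t)=\frac8{45t^2}\Big(t-\frac32\Big)\Big(t-\frac{33}8\Big).$$
The minimum of $\psi$ on $[4/3,\infty)$ is attained at $4/3$ or at $33/8$. Both values are positive: $\psi(4/3)>0.12$ and $\psi(33/8)=\frac{22}{15}-\log\frac{33}8>0.04$. Hence $\mathsf G\le\frac{21}{20}\mathsf F$.

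**Small and large $N$.** Concavity of the logarithm gives $N\ge r_\Sigma\log u_{\max}$. Taking $\lambda=u_{\max}^{-1/2}$ in (15) yields $\mathsf G/\mathsf F\le\cosh(N/(2r_\Sigma))$.

Next, $a_j-f_j=a_j/(u_j(u_j+a_j))\le1/2$. Thus $s_*\mathsf G\le\sum_ja_j\le s_*\mathsf F+d/2$. Since $s_*\mathsf F\ge2N$ by (13), we get $\mathsf G/\mathsf F\le1+d/(4N)$.

**Upper bound on $\vartheta$.** Take $\sigma_1=7$ and $\sigma_j^2=2/(d-1)$ for $j\ge2$, with $N=I(1)$. As $d\to\infty$,
$$\mathsf F\to49/\sqrt{50}+2<8.930,\qquad 2N\to\log50+2.$$
Choose $\rho_1^2=0.9$ and share the remaining budget equally among the other coordinates. This gives
$$\liminf_{d\to\infty}\mathsf G\ge7\sqrt{0.9}+\sqrt{2(2+\log5)}>9.327 .$$
Hence $\vartheta<0.958$. ∎

### C.4 Proof of Corollary 5.3

By Theorem 5.1, $R_n=\mathsf F/\mathsf G+o(1)$ uniformly in $d$ and $\Sigma$. The first item follows from Proposition 5.2.

If $\Sigma$ consists of $k$ diagonal copies of $\Sigma_0$, then $\mathsf F(\Sigma,N)=k\,\mathsf F(\Sigma_0,N/k)$. The same identity holds for $\mathsf G$, by averaging a maximizer over the blocks. Both functions are continuous in $N>0$. The second item therefore follows from the equality case of Proposition 5.2.

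For the third item, $\mathsf F/\mathsf G\ge\vartheta$ gives the lower bound. Conversely, fix any $(\Sigma_0,N_0)$ and take $k=\lfloor N/N_0\rfloor$ copies. Then $R_n\to\mathsf F(\Sigma_0,N_0)/\mathsf G(\Sigma_0,N_0)$. Taking the infimum over $(\Sigma_0,N_0)$ concludes the proof. ∎
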